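\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Md}{\mathbb{M}_{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\seeapp}[1]{\noindent\textbf{Proof}. See Appendix \ref{#1}.\medskip}

\begin{document}

\title{\bfseries Testing LRD for functional time series in manifolds: optimal error bounds and a sharp threshold for error-free detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short range dependence (SRD) is tested against long range dependence (LRD) for isotropic functional time series on a compact two-point homogeneous space. Ruiz-Medina and Crujeiras obtained the almost sure divergence of a weighted periodogram statistic when all eigenvalues $\alpha(n)$ of the LRD operator lie in a compact subset of $(1/4,1/2)$. We first find the exact almost sure growth of the diagonal coefficients of that statistic for eigenvalues in any compact subset of $[0,1)$. This yields a test that is eventually correct under both hypotheses, even if only one eigenspace displays LRD. The main result concerns Gaussian series whose regular spectral factors have smoothness $s$, with constant $K$, at zero frequency. For sample size $T$, the minimax error exponent has order $T\sum_n\Gamma_n\alpha(n)^{2+1/s}$, where $\Gamma_n$ is the dimension of the $n$th eigenspace and the sum is restricted to eigenvalues above a cutoff. The cutoff is $(1+o(1))2K\kappa_sT^{-s}$, where $\kappa_s$ is the value of an extremal problem for band-limited functions. If all eigenvalues are above the cutoff, LRD is detected with no error from a finite sample. If all are below it, no test improves on guessing.
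\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} \emph{Primary.} 62M15, 62M10, 62G10. \emph{Secondary.} 60G60, 62R10.

\section{Introduction}

Global climate records and maps of the sky are naturally modelled as sequences of random functions on a sphere. Whether such a sequence has short or long memory determines how fast its averages converge, and the answer can differ from one spatial scale to another. This paper asks how many functional observations are needed to decide the question, and how small the probability of a wrong decision can be.

Frequency domain methods for functional time series under SRD were developed in \cite{PT}. Under LRD, the dominant subspace of a curve time series is estimated in \cite{LRS}, and a spectral model with an operator-valued memory parameter is introduced in \cite{RM} and applied to manifolds in \cite{OR}. More recent work tests integer orders of integration \cite{SS} and estimates the memory of object-valued series \cite{SXS}.

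The closest work is that of Ruiz-Medina and Crujeiras \cite{RC}. Their consistency theorem (Theorem 3 of the arXiv version, whose numbering we use) states that the Hilbert--Schmidt norm of an integrated weighted periodogram operator diverges almost surely (a.s.) under LRD. It requires $1/4<\inf_n\alpha(n)\le\sup_n\alpha(n)<1/2$. The extension to discretely observed data in \cite{RC2} keeps these restrictions. The decision rule of \cite{RC} involves the unknown mean and variance of the statistic, and its optimality is not studied.

For one real-valued series, Robinson \cite{Rob} proved weak consistency of the averaged periodogram, and Lobato and Robinson \cite{LR} gave a semiparametric test of short memory. Giraitis, Robinson and Samarov \cite{GRS} showed that $T^{-s/(2s+1)}$ is the optimal rate for estimating the memory parameter under smoothness $s$ (see also \cite{Sou}). Long memory in panels of random-coefficient autoregressions is tested in \cite{LPPS}. On a manifold, the coefficients of an isotropic Gaussian field in one eigenspace are independent replicates, a standard fact in the spherical literature \cite{MP}. One might therefore expect the scalar rate to hold with $T$ multiplied by the number of replicates. We show that this is true until that number reaches the order $T^{2s}$, and false afterwards.

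We improve the consistency theorem of \cite{RC} in two steps. Theorem \ref{th1} keeps its statistic, its bandwidths and its fourth order cumulant condition. It removes the bounds $1/4$ and $1/2$, allows SRD and LRD eigenspaces to coexist, and provides a computable rule that a.s.\ makes finitely many errors under either hypothesis. Theorem \ref{th2}, the main result, treats the Gaussian case under the smoothness condition of \cite{GRS}. It replaces consistency by upper and lower bounds on the minimax error, for every sequence of memory parameters. Under the alternative of \cite{RC}, where $\alpha(n)\ge l>0$ for all $n$, the minimax error passes from exactly one to exactly zero at a finite sample size. As $l\to0$, this size is asymptotic to $(2K\kappa_s/l)^{1/s}$. To our knowledge, neither the error exponent nor this threshold has been obtained before.

The model and the hypotheses are set out in Sections \ref{back} and \ref{hyp}. Section \ref{s2} constructs the filters on which the optimal test is based. Section \ref{s3} determines how closely an SRD spectrum can imitate an LRD spectrum. The theorems are stated in Section \ref{s4}, and their scope is discussed in Section \ref{s5}. All proofs are in the Appendix.

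\subsection{Background}\label{back}

Let $\Md$ be a connected and compact two-point homogeneous space of dimension $d$, with normalized Riemannian measure $d\nu$. Let $\{S_{n,j},\ j=1,\dots,\Gamma_n,\ n\in\mathbb N_0\}$ be a real orthonormal basis of eigenfunctions of the Laplace--Beltrami operator, where $n$ indexes the eigenspaces. Recall that $\Gamma_n\asymp(n+1)^{d-1}$.

Let $X=\{X_t,\ t\in\mathbb Z\}$ be a stationary zero-mean sequence in $L^2(\Md,d\nu,\mathbb R)$, and put $X_{n,j}(t)=\langle X_t,S_{n,j}\rangle$. As in \cite{RC}, the second order structure is invariant under isometries, so that
\[
E[X_{n,j}(t)X_{n',j'}(0)]=\delta_{nn'}\delta_{jj'}\int_{-\pi}^{\pi}e^{it\omega}f_n(\omega)\,d\omega .
\]
The eigenvalues of the spectral density operator are assumed to satisfy
\begin{equation}\label{model}
f_n(\omega)=M_n(\omega)|\omega|^{-\alpha(n)},\qquad \alpha(n)\ge0,\qquad L_\alpha:=\sup_n\alpha(n)<1 .
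\end{equation}
Here the $M_n$ are even, continuous and positive, and
\begin{equation}\label{summ}
\sum_n\Gamma_n\sum_{t\in\mathbb Z}\Big|\int_{-\pi}^{\pi}e^{it\omega}M_n(\omega)\,d\omega\Big|<\infty .
\end{equation}
In particular, $\sum_n\Gamma_n\sup M_n<\infty$. The sample is $X_0,\dots,X_{T-1}$.

The statistic of \cite{RC} is defined as follows. Let $\mathcal P^{(T)}_\omega$ be the periodogram operator, with kernel $(2\pi T)^{-1}\sum_{t,t'=0}^{T-1}X_t(x)X_{t'}(y)e^{-i\omega(t-t')}$. Let $W$ be an even bounded probability density supported in $[-1,1]$, and let $W^{(T)}$ be the $2\pi$-periodization of $B_T^{-1}W(\cdot/B_T)$. With $\omega_r=2\pi r/T$,
\[
\mathcal S_{B_T}=\sqrt{B_TT}\,\frac{2\pi}{T}\sum_{r=1}^{T-1}k_T(\omega_r)\mathcal P^{(T)}_{\omega_r},\qquad
k_T(\omega)=\int_{|\xi|\le\sqrt{B_T}/2}W^{(T)}(\xi-\omega)\frac{d\xi}{\sqrt{B_T}} .
\]
We write $\widehat f_{n,j}=(B_TT)^{-1/2}\langle\mathcal S_{B_T}S_{n,j},S_{n,j}\rangle$. The following condition is part of Assumption I of \cite{RC}.

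\medskip\noindent\emph{Assumption I}. $X$ is fourth order stationary, and
\[
\sum_{t_1,t_2,t_3\in\mathbb Z}\|\mathrm{cum}(X_{t_1},X_{t_2},X_{t_3},X_0)\|^2_{L^2(\Md^4)}<\infty .
\]

\subsection{Hypothesis testing}\label{hyp}

The hypotheses are
\[
H_0:\ \alpha(n)=0\ \text{ for all } n,\qquad H_1:\ \alpha(n)>0\ \text{ for some } n .
\]
The first $T$ autocovariances of any $f_n$ are also those of a stable autoregression. Uniform error bounds therefore need a quantitative restriction on the $M_n$ (compare \cite{Pot}). For $s,K>0$, let $\fM$ be the cone of even, continuous, positive functions $M$ with absolutely summable Fourier coefficients such that
\begin{equation}\label{class}
|M(\omega)-M(0)|\le K\,M(0)\,|\omega|^s,\qquad \omega\in[-\pi,\pi].
\end{equation}
This is the type of condition used in \cite{GRS}. It holds with $s=2$ and a common $K$ for the multifractionally integrated SPHARMA(1,1) models simulated in \cite{RC}.

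Fix $\bar\alpha\in(0,1)$. A \emph{profile} is a sequence $a:\mathbb N_0\to[0,\bar\alpha]$. Consider the Gaussian laws satisfying (\ref{model})--(\ref{summ}) with $M_n\in\fM$ for all $n$. Let $\Theta_0$ consist of those with $\alpha\equiv0$, and $\Theta_1(a)$ of those with $a(n)\le\alpha(n)\le\bar\alpha$ for all $n$. The functions $M_n$, including their scales, are unknown and may differ between eigenspaces. The minimax error is
\[
R_T(a)=\inf_\phi\Big\{\sup_{P\in\Theta_0}E_P[\phi]+\sup_{P\in\Theta_1(a)}E_P[1-\phi]\Big\},
\]
where $\phi$ ranges over all tests based on the sample. Guessing gives the value one. The alternative of \cite{RC} corresponds to a constant profile.

\section{Preliminary results on pairs of filters}\label{s2}

Let $\mathcal B$ be the space of real, even, continuous functions $F$ on $\mathbb R$ with $\int(1+|x|^s)|F|<\infty$ whose Fourier transform $\widehat F(t)=\int F(x)e^{-itx}dx$ vanishes outside $[-1,1]$. Such functions are bounded. Put
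\[
\psi_F(z)=\int F(x)|x|^{-z}dx,\quad \cJ(F)=\psi_F'(0)=-\int F(x)\log|x|\,dx,
\]
and $\cN(F)=\int|F(x)||x|^sdx$. The constants that govern detection are
\begin{equation}\label{kappa}
\kappa_s=\inf\Big\{\frac{\cN(F)}{\cJ(F)}:\ F\in\mathcal B,\ \int F=0,\ \cJ(F)>0\Big\},\qquad \tau=2K\kappa_s .
\end{equation}

Consider nonnegative $G_1,G_2\in\mathcal B$ with integral one and $G_i(x)=\mathcal O(|x|^{-s-2})$. We call the pair \emph{admissible} if $F=G_1-G_2$ satisfies $\cJ(F)>0$ and $\psi_F>0$ on $(0,1)$. Fix an integer $q$ with $2q\ge s+2$, and write $\sinc x=(\sin x)/x$. The \emph{dilation pair} is
\[
G_1(x)=\text{const}\cdot\sin^2(x/4)\,\sinc^{2q}(x/(4q)),\qquad G_2(x)=\tfrac12G_1(x/2).
\]
It is admissible, because $\psi_F(z)=(1-2^{-z})\psi_{G_1}(z)$.

Part (ii) of the next lemma shows that a function which is nearly optimal for weak memory also responds, with the correct sign, to every stronger memory.

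\begin{lemma}\label{l1}
(i) $0<\kappa_s<\infty$.

(ii) If $F\in\mathcal B$, $\int F=0$ and $\cN(F)<(1+s)\kappa_s\cJ(F)$, then $\psi_F>0$ on $(0,1)$.

(iii) For every $\kappa>\kappa_s$ there is an admissible pair with $\cN(F)/\cJ(F)<\kappa$.
\end{lemma}
\seeapp{A1}

Given an admissible pair and an integer $\ell\ge1$, set
\[
p_i(\omega)=\ell\sum_{k\in\mathbb Z}G_i(\ell(\omega+2\pi k)),\qquad i=1,2 .
\]
Since $\int_{-\pi}^\pi p_i(\omega)e^{-it\omega}d\omega=\widehat G_i(t/\ell)$, this is a nonnegative even trigonometric polynomial of degree less than $\ell$. By the Fej\'er--Riesz theorem, $p_i(\omega)=|\sum_{t=0}^{\ell-1}u_{i,t}e^{it\omega}|^2$ for some real $u_{i,t}$. For a real stationary series $Y$ with spectral density $f$, and for blocks $b=0,1,\dots$, define
\[
U_{i,b}=\sum_{t=0}^{\ell-1}u_{i,t}Y_{b\ell+t},\qquad D_b(Y)=\log\frac{U_{1,b}^2}{U_{2,b}^2},\qquad
r_\ell(f)=\log\frac{\int_{-\pi}^{\pi}p_1f}{\int_{-\pi}^{\pi}p_2f}.
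\]
If $Y$ is centered Gaussian, then $E[D_b(Y)]=r_\ell(f)$ exactly. Comparing logarithms of filtered energies is the idea behind log-periodogram and wavelet regression \cite{GPH,AV}. Here the filters are chosen through (\ref{kappa}).

\begin{lemma}\label{l2}
Fix an admissible pair and $y>2K\cN(F)/\cJ(F)$, and put $\theta=y\cJ(F)/2$. There are $\eta>0$ and $\ell_0$ such that, for all $\ell\ge\ell_0$ and $M\in\fM$,
\[
\ell^sr_\ell(M)\le\theta-\eta,\qquad\text{and}\qquad \ell^sr_\ell(M|\cdot|^{-\alpha})\ge\theta+\eta\quad\text{if } y\ell^{-s}\le\alpha\le\bar\alpha .
\]
\end{lemma}
\seeapp{A2}

\begin{lemma}\label{l3}
There are $p\ge2$ and $\ell_0$, depending only on $s,K,\bar\alpha$, with the following property. Let $Y$ be centered Gaussian with spectral density $f=M|\cdot|^{-\alpha}$, where $M\in\fM$ and $0\le\alpha\le\bar\alpha$. Suppose that $m=1$, or that the dilation pair is used with $\ell\ge\ell_0$ a multiple of $4$. Then
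\[
E\exp\Big(\lambda\sum_{b=0}^{m-1}[D_b(Y)-r_\ell(f)]\Big)\le\exp(\pi^2p\,m\lambda^2),\qquad|\lambda|\le1/(4p).
\]
\end{lemma}
\seeapp{A3}

\section{Approximation of LRD spectra by SRD spectra}\label{s3}

Lemmas \ref{l1} and \ref{l2} show that filters of length $T$ separate SRD from every memory parameter somewhat larger than $\tau T^{-s}$. The next lemma is the converse, with the same constant. Its proof combines convex duality, in the spirit of \cite{DL}, with the passage from trigonometric polynomials to band-limited functions used in the study of Nikolskii constants \cite{LL,Gor}.

\begin{lemma}\label{l4}
Let $\varepsilon\in(0,1)$. For all sufficiently large $T$ and all $0\le\alpha\le(1-\varepsilon)\tau T^{-s}$, there are smooth $M^{(0)},M^{(1)}\in\fM$ such that
\[
\int_{-\pi}^{\pi}e^{it\omega}M^{(0)}(\omega)\,d\omega=\int_{-\pi}^{\pi}e^{it\omega}M^{(1)}(\omega)|\omega|^{-\alpha}d\omega,\qquad|t|<T .
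\]
\end{lemma}
\seeapp{B1}

For larger $\alpha$ we modify the spectrum near the pole, as in \cite{GRS,Sou}. We write $\mathrm{KL}$ for the Kullback--Leibler divergence.

\begin{lemma}\label{l5}
For $0<\alpha\le\bar\alpha$ there is a Lipschitz function $M^{(0)}\in\fM$ with the following property. Let $Q_0$ and $Q_1$ be the laws of $T$ consecutive values of centered Gaussian series with spectral densities $M^{(0)}$ and $|\cdot|^{-\alpha}$. Then $\mathrm{KL}(Q_1\|Q_0)\le CT\alpha^{2+1/s}$, with $C=C(s,K,\bar\alpha)$.
\end{lemma}
\seeapp{B2}

\section{Tests for LRD in functional time series on $\Md$}\label{s4}

The first theorem requires neither Gaussianity nor (\ref{class}).

\begin{theorem}\label{th1}
Assume (\ref{model}), (\ref{summ}) and Assumption I, and let $B_T=T^{-\beta}$ with $\beta\in(0,1)$. Put $V_T=\max\{\widehat f_{n,j}:\ n\le\log T,\ j\le\Gamma_n\}$. Almost surely, as $T\to\infty$:
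\begin{itemize}
\item[(i)] for every $n$ and $j$,
\[
B_T^{\alpha(n)/2}\,\widehat f_{n,j}\to\frac{2^{\alpha(n)}M_n(0)}{1-\alpha(n)};
\]
\item[(ii)] $V_T=\mathcal O(B_T^{-L_\alpha/2})$ and $\log V_T/\log(B_T^{-1/2})\to L_\alpha$.
\end{itemize}
Consequently, the test that rejects when $V_T>\log T$ a.s.\ makes finitely many errors, under $H_0$ and under $H_1$.
\end{theorem}
\seeapp{C1}

\begin{remark}\normalfont
The Hilbert--Schmidt norm of $\mathcal S_{B_T}$ is at least $\sqrt{B_TT}\,\widehat f_{n,j}$, so (i) contains Theorem 3 of \cite{RC}. It also shows that this norm diverges under $H_0$, which is why the rates are needed to obtain a test. By (\ref{second}) and (\ref{dom}) below, the trace of $E[\mathcal S_{B_T}]/\sqrt{B_TT}$ is $\mathcal O(B_T^{-L_\alpha/2})$. This is smaller than the order $B_T^{-\inf_n\alpha(n)-1/2}$ given in Proposition 1 of \cite{RC}. No result of that paper is used in our proofs.
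\end{remark}

We now construct the optimal test for a profile $a$. Fix $\varepsilon\in(0,1)$. By Lemma \ref{l1}, choose an admissible pair, called pair I, to which Lemma \ref{l2} applies with $y_{\rm I}=(1+\varepsilon)\tau$. Let pair II be the dilation pair, with $y_{\rm II}=3K\cN(F)/\cJ(F)$. Take $\ell_0$ and $\eta$ valid for both pairs in Lemma \ref{l2}, with $\ell_0$ also valid in Lemma \ref{l3}.

Call $n$ \emph{active} if $a(n)T^s\ge(1+\varepsilon)\tau$. For active $n$, let $\ell_n^*$ be the least multiple of $4$ not smaller than $\max\{\ell_0,(y_{\rm II}/a(n))^{1/s}\}$. Use pair II if $\ell_n^*\le T$, and pair I otherwise. In both cases the filter length is $\ell_n=\min(\ell_n^*,T)$, and the number of blocks is $m_n=\lfloor T/\ell_n\rfloor$. With $\theta_n$ the value of $\theta$ for the pair used, put
\[
\Lambda_n=\ell_n^{-s}\sum_{j=1}^{\Gamma_n}\sum_{b=0}^{m_n-1}\big[D_b(X_{n,j})-\theta_n\ell_n^{-s}\big].
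\]
For the other $n$, put $\Lambda_n=0$. The test $\phi_a$ rejects $H_0$ if $\sum_{n\le N}\Lambda_n>0$ for infinitely many $N$. When finitely many $n$ are active, it just reads the sign of a finite sum. Finally, define
\[
\cI_T^{\pm}(a)=T\sum_{n:\ a(n)T^s\ge(1\pm\varepsilon)\tau}\Gamma_n\,a(n)^{2+1/s}\ \in[0,\infty].
\]

\begin{theorem}\label{th2}
Let $s,K>0$ and $\bar\alpha,\varepsilon\in(0,1)$. There are $T_0,c,C>0$, depending only on these four numbers, such that the following holds for every $T\ge T_0$ and every profile $a$.
\begin{itemize}
\item[(i)] Both error probabilities of $\phi_a$ are at most $\exp(-c\,\cI_T^+(a))$, uniformly over $\Theta_0$ and $\Theta_1(a)$.
\item[(ii)] There are laws in $\Theta_0$ and $\Theta_1(a)$ whose sample distributions $P_0$ and $P_1$ satisfy $\mathrm{KL}(P_1\|P_0)\le C\,\cI_T^-(a)$.
\end{itemize}
In particular, with $e^{-\infty}=0$,
\begin{equation}\label{main}
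\max\Big\{\tfrac12e^{-C\cI_T^-(a)},\ 1-\sqrt{C\cI_T^-(a)}\Big\}\ \le\ R_T(a)\ \le\ 2e^{-c\,\cI_T^+(a)} .
\end{equation}
\end{theorem}
\seeapp{C2}

For a constant profile, $\cI_T^\pm$ is either $0$ or $\infty$. Since $R_T$ is nonincreasing in $T$, we obtain the following statement about the alternative of \cite{RC}.

\begin{corollary}\label{c1}
Let $a\equiv l\in(0,\bar\alpha]$ and $T\ge T_0$. Then
\[
R_T(a)=0\ \text{ if }\ lT^s\ge(1+\varepsilon)2K\kappa_s,\qquad R_T(a)=1\ \text{ if }\ lT^s<(1-\varepsilon)2K\kappa_s .
\]
As $l\to0$, the least $T$ for which some test improves on guessing, and the least $T$ for which some test makes no error, are both asymptotic to $(2K\kappa_s/l)^{1/s}$.
\end{corollary}

\subsection{Practical implementation}

In applications, only the eigenspaces up to some resolution $N\ge1$ are available. For the profile $a(n)=l\,\mathbb I\{n\le N\}$, the test $\phi_a$ uses no others. As $\sum_{n\le N}\Gamma_n\asymp N^d$, the next result is read off from (\ref{main}).

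\begin{corollary}\label{c2}
Let $T\to\infty$, with $N\ge1$ and $l\in(0,\bar\alpha]$ depending on $T$, and put
\[
\rho=\max\{(TN^d)^{-s/(2s+1)},\ T^{-s}\}.
\]
For $a(n)=l\,\mathbb I\{n\le N\}$, we have $R_T(a)\to0$ if $l/\rho\to\infty$, and $R_T(a)\to1$ if $l/\rho\to0$. If $N^d/T^{2s}\to\infty$, these limits hold as soon as $\liminf lT^s>\tau$ and $\limsup lT^s<\tau$, respectively.
\end{corollary}

The location and strength of the memory need not be known. For a level $\delta\in(0,1)$, and with $c$ as in Theorem \ref{th2}, put
\[
\rho_n=\max\bigg\{(1+\varepsilon)\tau T^{-s},\ \Big(\frac{\log((n+2)^2/\delta)}{c\,T\,\Gamma_n}\Big)^{s/(2s+1)}\bigg\}.
\]
For each $n$ with $\rho_n\le\bar\alpha$, run the test for the profile equal to $\rho_n$ at $n$ and to zero elsewhere. Let $\phi^*$ reject if one of these tests does. By Theorem \ref{th2}(i), the $n$th test has both errors at most $\delta(n+2)^{-2}$. If $d\ge2$, the first term of the maximum prevails for all large $n$. A union bound therefore gives the following.

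\begin{corollary}\label{c3}
For $T\ge T_0$, the test $\phi^*$ has level $\delta$ on $\Theta_0$. Under any Gaussian law (\ref{model})--(\ref{class}) with $L_\alpha\le\bar\alpha$, its power is at least $1-\delta(n+2)^{-2}$ for each $n$ such that $\alpha(n)\ge\rho_n$. If $d\ge2$ and $\limsup_n\alpha(n)>(1+\varepsilon)\tau T^{-s}$, its power equals one.
\end{corollary}

\section{Final comments}\label{s5}

\begin{itemize}
\item[(i)] For bounded $N$, Corollary \ref{c2} gives the scalar rate of \cite{GRS}. Spatial resolution can replace observations in time until $N^d$ reaches the order $T^{2s}$. Beyond that point the obstacle is identification, as Lemma \ref{l4} shows.
\item[(ii)] Errors that are exactly zero require fully observed functions, which is the setting of \cite{RC}. The effect of noisy spatial sampling, considered in \cite{RC2}, is not studied here.
\item[(iii)] The upper bound in Theorem \ref{th2} assumes Gaussianity, and the test uses $s$, $K$ and $\bar\alpha$. The lower bound extends to every larger model. The cutoff is asymptotically exact, but $c$ and $C$ are not matched, and we have no closed form for $\kappa_s$.
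\end{itemize}

\section*{Appendix. Proof of the results}
\appendix

Below, $C$ and $c$ denote positive constants that may change from line to line.

\section{Proofs of the results in Section 2}

\subsection{Proof of Lemma \ref{l1}}\label{A1}

(i) For $F\in\mathcal B$, Fourier inversion gives $\|F\|_\infty\le\|F\|_1/\pi$. Hence $[-\pi/4,\pi/4]$ carries at most half of $\|F\|_1$, and
\begin{equation}\label{nik}
\pi\|F\|_\infty\le\|F\|_1\le2(4/\pi)^s\cN(F).
\end{equation}
Since $\log|x|\le|x|^s/s$, we get $|\cJ(F)|\le2\|F\|_\infty+\cN(F)/s\le C\cN(F)$. Thus $\kappa_s>0$. The dilation pair shows that $\kappa_s<\infty$.

(ii) We have $\psi_F(0)=0$ and $\psi_F'(0)>0$, so it suffices to exclude a zero $\gamma\in(0,1)$ of $\psi_F$. If $\gamma$ is such a zero, then for $x\ne0$
\[
\widetilde F(x):=-\gamma\int_0^1F(xv)v^{-\gamma}dv=\gamma\int_1^\infty F(xv)v^{-\gamma}dv .
\]
The first expression defines an even, bounded, continuous function on $\mathbb R$ with spectrum in $[-1,1]$. The second gives, by Fubini's theorem, for $-s\le z<\gamma$,
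\[
\int|\widetilde F||x|^{-z}\le\frac{\gamma}{\gamma-z}\int|F||x|^{-z},\qquad \psi_{\widetilde F}(z)=\frac{\gamma}{\gamma-z}\psi_F(z).
\]
Therefore $\widetilde F\in\mathcal B$, $\int\widetilde F=0$ and $\cJ(\widetilde F)=\cJ(F)$. Moreover,
\[
\cN(\widetilde F)\le\frac{\gamma}{\gamma+s}\cN(F)\le\frac{\cN(F)}{1+s}<\kappa_s\cJ(\widetilde F),
\]
which contradicts (\ref{kappa}).

(iii) We may assume $\kappa<(1+s)\kappa_s$. Take $F_0$ as in (\ref{kappa}) with $\cN(F_0)/\cJ(F_0)<\kappa$. Take a Schwartz function $\chi\in\mathcal B$ with $\chi(0)=1$ and $\int\chi\ne0$, and put
\[
F_\delta(x)=F_0((1-\delta)x)\chi(\delta x)-c_\delta\chi(x),
\]
where $c_\delta$ makes the integral zero. This function belongs to $\mathcal B$ and decays faster than any power. As $\delta\to0$, we have $c_\delta\to0$, and $F_\delta\to F_0$ both locally uniformly and in $L^1((1+|x|^s)dx)$. So $\cN(F_\delta)\to\cN(F_0)$ and $\cJ(F_\delta)\to\cJ(F_0)$. Fix $\delta$ with $\cN(F_\delta)<\kappa\cJ(F_\delta)$.

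The function $G_0(x)=\sum_{k=-1}^{1}\sinc^{2q}(x/(2q)+k\pi/2)$ belongs to $\mathcal B$ and satisfies $G_0(x)\asymp(1+|x|)^{-2q}$. Hence $|F_\delta|\le AG_0$ for some $A$. Divide $F_\delta+AG_0$ and $AG_0$ by their common integral. By (ii), the resulting pair is admissible. \qed

\subsection{Proof of Lemma \ref{l2}}\label{A2}

Normalize $M(0)=1$, and put $v_i=\ell^{-\alpha}\int_{-\pi}^\pi p_iM|\omega|^{-\alpha}d\omega$. On $[-\pi,\pi]$, the terms of $p_i$ with $k\ne0$ add up to $\mathcal O(\ell^{-s-1})$. Thus
\[
v_i=\int_{|x|\le\pi\ell}G_i(x)|x|^{-\alpha}M(x/\ell)\,dx+\mathcal O(\ell^{-s-1}).
\]
By (\ref{class}) and the decay of $G_i$, uniformly in $M\in\fM$ and $\alpha\in[0,\bar\alpha]$,
\begin{align}
v_i&=\psi_{G_i}(\alpha)+\mathcal O(\ell^{-s}),\label{v1}\\
|v_1-v_2-\psi_F(\alpha)|&\le K\ell^{-s}\int|F||x|^{s-\alpha}dx+\mathcal O(\ell^{-s-1}).\label{v2}
\end{align}
Also, $(v_1-v_2)/v_1\le r_\ell\le(v_1-v_2)/v_2$. Put $\eta=(y\cJ(F)-2K\cN(F))/4>0$.

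For $\alpha=0$, these relations give $\ell^sr_\ell\le K\cN(F)+o(1)=\theta-2\eta+o(1)$, uniformly in $M$. This proves the first inequality.

Suppose that the second fails along a sequence $\ell\to\infty$, with parameters $M_\ell$ and $\alpha_\ell\in[y\ell^{-s},\bar\alpha]$. We may assume $\alpha_\ell\to\gamma$. If $\gamma>0$, then (\ref{v1}) and admissibility give $r_\ell\to\log(\psi_{G_1}(\gamma)/\psi_{G_2}(\gamma))>0$, so $\ell^sr_\ell\to\infty$. If $\gamma=0$, then $v_1\to1$ and $\psi_F(\alpha_\ell)/\alpha_\ell\to\cJ(F)$. In that case (\ref{v2}) gives
\[
\liminf\ell^sr_\ell\ge y\cJ(F)-K\cN(F)=\theta+2\eta .
\]
Both cases contradict the choice of the sequence. \qed

\subsection{Proof of Lemma \ref{l3}}\label{A3}

We use Theorem 1(i) of \cite{CDP} in the following form. If $(\xi_k)$ is a centered Gaussian vector with unit variances whose covariance matrix is at most $p$ times the identity, then
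\begin{equation}\label{cdp}
E\prod_kg_k(\xi_k)\le\prod_k\big(E[g_k(\xi_k)^p]\big)^{1/p}
\end{equation}
for all nonnegative measurable $g_k$.

Put $\sigma_i^2=\int p_if$ and $\xi_{i,b}=U_{i,b}/\sigma_i$. If $m=1$, the covariance condition holds for every $p\ge2$. Otherwise, normalize $M(0)=1$. Because $4$ divides $\ell$, the functions $\sin^2(\ell\omega/4)$ and $\sin^2(\ell\omega/8)$ are $2\pi$-periodic, and they factor out of $p_1$ and $p_2$, respectively. Hence, on $[-\pi,\pi]$,
\[
p_i(\omega)\le C\ell\,\frac{\min(1,|\ell\omega|^2)}{(1+|\ell\omega|)^2},\qquad p_i(\omega)f(\omega)\le\frac{C\ell^{1+\alpha}}{(1+|\ell\omega|)^2}.
\]
Split $[-\pi,\pi]$ into $\ell$ intervals of length $2\pi/\ell$. On each of them, $|\sum_bx_be^{ib\ell\omega}|^2$ has integral $2\pi\ell^{-1}\sum_bx_b^2$. It follows that
\[
\Var\Big(\sum_bx_bU_{i,b}\Big)=\int_{-\pi}^{\pi}\Big|\sum_bx_be^{ib\ell\omega}\Big|^2p_if\,d\omega\le C\ell^\alpha\sum_bx_b^2 .
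\]
By (\ref{v1}), $\sigma_i^2\ge c\ell^\alpha$ for large $\ell$. So the covariance matrix of the $2m$ variables $\xi_{i,b}$ has norm at most some $p=p(s,K,\bar\alpha)\ge2$.

Now $D_b-r_\ell(f)=\log\xi_{1,b}^2-\log\xi_{2,b}^2$. For a standard normal $\xi$ and $|z|<1/2$, Euler's reflection formula gives $E|\xi|^{2z}\,E|\xi|^{-2z}=1/\cos(\pi z)$. By (\ref{cdp}), the expectation in the lemma is at most $(\cos\pi p\lambda)^{-m/p}$. Finally, $-\log\cos x\le x^2$ for $|x|\le\pi/4$. \qed

\section{Proofs of the results in Section 3}

\subsection{Proof of Lemma \ref{l4}}\label{B1}

The case $\alpha=0$ is trivial. Suppose that the claim fails along a sequence $T\to\infty$, with $0<\alpha=\alpha_T\le(1-\varepsilon)\tau T^{-s}$.

\emph{Separation.} Put $w(\omega)=\min(K|\omega|^s,1/2)$. Consider the functions $M=A(1+\Delta)$, where $A>0$ and $\Delta$ is smooth, even and $2\pi$-periodic, with $|\Delta|\le w$ on $[-\pi,\pi]$. They form a convex cone in $\fM$. The vectors of the first $T$ cosine coefficients of $M$, and those of $M|\cdot|^{-\alpha}$, form two convex cones in $\mathbb R^T$. By assumption these are disjoint. So there is a nonzero real even trigonometric polynomial $g$ of degree less than $T$ such that
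\[
\int_{-\pi}^{\pi} gM\le0\le\int_{-\pi}^{\pi} gM|\omega|^{-\alpha}\qquad\text{for all such } M .
\]
The functions $\pm w\operatorname{sign}g$ are bounded a.e.\ limits of allowed functions $\Delta$. Hence
\[
\int g\le-\int|g|w,\qquad\int g|\omega|^{-\alpha}\ge\int|g|w|\omega|^{-\alpha}.
\]
Put $F_T(x)=T^{-1}g(x/T)\mathbb I\{|x|\le\pi T\}$ and $w_T(x)=\min(|x|^s,T^s/(2K))$. Scale $g$ so that $\int|F_T|w_T=1$. The two inequalities imply
\begin{equation}\label{sep}
\int F_T\le-KT^{-s},\qquad\int F_T|x|^{-\alpha}\ge KT^{-s}(\pi T)^{-\alpha}.
\end{equation}

\emph{Compactness.} The polynomial $g$ has at most $2T-1$ nonzero Fourier coefficients, so $\|F_T\|_\infty\le\|F_T\|_1/\pi$. As in (\ref{nik}), $\|F_T\|_1\le2(4/\pi)^s$ for large $T$. The functions $T^{-1}g(\cdot/T)$ are thus uniformly bounded, and they have spectrum in $[-1,1]$. By Bernstein's inequality and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a bounded even function $F$ with spectrum in $[-1,1]$. Fatou's lemma gives $\cN(F)\le1$, and so $F\in\mathcal B$.

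Put $h_\alpha(x)=(|x|^{-\alpha}-1)/\alpha$. Then $h_\alpha(x)\to-\log|x|$ as $\alpha\to0$. For $\alpha\le1/2$, we have $|h_\alpha(x)|\le\big|\log|x|\big|\max(1,|x|^{-1/2})$. For $R>1$,
\[
\int_{|x|>R}|F_T|(1+\log|x|)\,dx\le\sup_{x\ge R}\frac{1+\log x}{x^s}+\frac{2K(1+\log(\pi T))}{T^s}.
\]
This tail bound and dominated convergence on $[-R,R]$ show that
\[
\int F_T\to\int F,\qquad\int F_Th_\alpha\to\cJ(F).
\]

\emph{Conclusion.} By (\ref{sep}), $-\alpha\int F_Th_\alpha\le\int F_T\le0$. Therefore $\int F=0$. Subtracting the two inequalities in (\ref{sep}) gives
\[
\int F_Th_\alpha\ge\frac{K(1+(\pi T)^{-\alpha})}{\alpha T^s}\ge\frac{1+(\pi T)^{-\alpha}}{2(1-\varepsilon)\kappa_s}.
\]
Since $\alpha\log T\to0$, we obtain $\cJ(F)\ge1/((1-\varepsilon)\kappa_s)$. Together with $\cN(F)\le1$, this contradicts (\ref{kappa}). \qed

\subsection{Proof of Lemma \ref{l5}}\label{B2}

Put $\omega_0=(\alpha/(sK))^{1/s}$ and $M^{(0)}(\omega)=\max(|\omega|,\omega_0)^{-\alpha}$. This function is Lipschitz on the circle, so its Fourier coefficients are absolutely summable. It satisfies (\ref{class}), because for $|\omega|>\omega_0$
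\[
0\le1-(\omega_0/|\omega|)^\alpha\le\alpha\log(|\omega|/\omega_0)\le(\alpha/s)(|\omega|/\omega_0)^s=K|\omega|^s .
\]
Uniformly in $\alpha$, we have $M^{(0)}\ge c$ and $\omega_0^{-\alpha}\le C$. The difference $\Delta=|\cdot|^{-\alpha}-M^{(0)}$ is nonnegative.

Let $\Sigma_0,\Sigma_1$ be the covariance matrices of $Q_0,Q_1$. Let $\lambda_k\ge0$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. Then $\|\Sigma_0^{-1}\|\le C$, and
\[
2\,\mathrm{KL}(Q_1\|Q_0)=\sum_k[\lambda_k-\log(1+\lambda_k)]\le\min\Big(\sum_k\lambda_k^2,\ \sum_k\lambda_k\Big).
\]
If $\alpha\le1/4$, Parseval's identity gives
\[
\sum_k\lambda_k^2\le CT\int_{-\pi}^{\pi}\Delta^2\le CT\omega_0^{1-2\alpha}\int_0^1(v^{-\alpha}-1)^2dv\le CT\omega_0\alpha^2\le CT\alpha^{2+1/s}.
\]
If $1/4<\alpha\le\bar\alpha$, then $\sum_k\lambda_k\le CT\int_{-\pi}^{\pi}\Delta\le CT\le C'T\alpha^{2+1/s}$. \qed

\section{Proofs of the results in Section 4}

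\subsection{Proof of Theorem \ref{th1}}\label{C1}

Write $Y_t=X_{n,j}(t)$. Let $\alpha$ stand for either $\alpha(n)$ or $L_\alpha$, so that $f_n\le C|\cdot|^{-\alpha}$. No constant below depends on $(n,j)$.

Put $N_k=\lfloor e^{\sqrt k}\rfloor$. For $k$ large and $N_k\le T<N_{k+1}$, write $N=N_k$ and $\ell=\lfloor N^{\beta/2}\rfloor$. Then $T/N\to1$ and $\ell\sqrt{B_T}\to1$. Call random variables $\xi_k$ \emph{negligible} if there is $\delta>0$ such that $P(|\xi_k|>x)\le C_xN_k^{-\delta}$ for every $x>0$, uniformly in $(n,j)$. Since $\sum_k(\log N_k)^dN_k^{-\delta}<\infty$, negligible variables tend to zero a.s., uniformly over $n\le\log N_{k+1}$ and $j\le\Gamma_n$.

\emph{Step 1: moments.} Let $J$ be an interval of integers. Splitting the spectral integral at $|\omega|=1/|J|$ gives
\begin{equation}\label{second}
E\Big(\sum_{t\in J}x_tY_t\Big)^2\le C\,(\sup M_n)\,|J|^\alpha\sum_{t\in J}x_t^2 .
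\end{equation}
Assumption I and stationarity give
\begin{equation}\label{fourth}
\sum_{t_1,\dots,t_4\in J}\mathrm{cum}(Y_{t_1},\dots,Y_{t_4})^2\le C|J| .
\end{equation}

Fix $u\ge0$, and put $h=\lfloor u\ell\rfloor$ and $Z_t=Y_t+\dots+Y_{t+\ell-1}$. For an interval $J\subset[0,N_{k+1}+h)$, let $A_J=N^{-1}\sum_{t\in J}Z_tZ_{t+h}$. Its variance is the sum of a covariance part and a fourth cumulant part.

By (\ref{second}), the covariance matrix $\Sigma$ of $(Z_t)_{0\le t<2N}$ has norm at most $C\ell^2N^\alpha$ and trace at most $CN\ell^{1+\alpha}$. So the covariance part is at most $2N^{-2}\operatorname{tr}(\Sigma^2)\le CN^{\alpha-1}\ell^{3+\alpha}$.

As a quadratic form in $(Y_t)_{0\le t<2N}$, $A_J$ has at most $4N\ell$ nonzero coefficients, each at most $\ell/N$. Their squares add up to at most $4\ell^3/N$. By the Cauchy--Schwarz inequality and (\ref{fourth}), the cumulant part is at most $C\ell^3N^{-1/2}$. Thus
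\begin{equation}\label{var}
\Var(\ell^{-1-\alpha}A_J)\le C\big[(\ell/N)^{1-\alpha}+\ell N^{-1/2}\big]\le CN^{-\delta}
\end{equation}
for some $\delta>0$, because $\beta<1$.

For $N\le T<N_{k+1}$, we have
\[
\ell^{-1-\alpha}|A_{[0,T)}-A_{[0,N)}|\le\ell^{-1-\alpha}N^{-1}\sum_{N\le t<N_{k+1}+h}Z_t^2 .
\]
The right side has mean $o(1)$, and its variance obeys (\ref{var}), applied at lag zero. Consequently,
\begin{equation}\label{lin}
\ell^{-1-\alpha}\max_{N\le T<N_{k+1}}\Big|\frac1T\sum_{t=0}^{T-1}Z_tZ_{t+h}-E[Z_0Z_h]\Big|\quad\text{is negligible.}
\end{equation}

\emph{Step 2: boundary terms.} Let $Z^*$ be the maximum of $|\sum_{t\in J}Y_t|$ over intervals $J\subset[0,2N)$ with $|J|\le\ell$. Let $S^*$ be the same maximum without the restriction on $|J|$. By (\ref{second}) and (\ref{fourth}),
\[
E\Big(\sum_{t\in J}Y_t\Big)^4\le C(|J|^{2+2\alpha}+|J|^{5/2}).
\]
Each $J$ is a union of $\mathcal O(\log N)$ disjoint dyadic intervals, and $[0,2N)$ contains at most $2N/2^i$ dyadic intervals of length $2^i$. Summing moments over these intervals yields
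\[
E(Z^*)^4\le C(\log N)^4N\ell^{3/2+2\alpha},\qquad E(S^*)^2\le C(\log N)^3N^{1+\alpha}.
\]
Since $\ell\le N^{1/2}$, Markov's inequality shows that
\begin{equation}\label{edge}
\ell^{-\alpha}(Z^*)^2/N\quad\text{and}\quad\ell^{1-\alpha}(S^*)^2/N^2\quad\text{are negligible.}
\end{equation}

\emph{Step 3: the rescaled periodogram.} Let $I$ be the periodogram of $Y$, and let $d_\ell(\omega)=\sum_{t=0}^{\ell-1}e^{it\omega}$. Reduce the $\omega_r$ modulo $2\pi$ to $(-\pi,\pi]$. Let $\mu_T$ be the measure with mass
\[
\ell^{-1-\alpha}\frac{2\pi}{T}|d_\ell(\omega_r)|^2I(\omega_r)
\]
at the point $\ell\omega_r$, for $r=1,\dots,T-1$. Let $Z_t^\circ$ be $Z_t$ with time indices taken modulo $T$. The discrete Parseval identity gives
\[
c_T(u):=\int e^{ihx/\ell}\mu_T(dx)=\ell^{-1-\alpha}\bigg[\frac1T\sum_{t=0}^{T-1}Z_t^\circ Z^\circ_{t+h}-\frac{\ell^2}{T^2}\Big(\sum_{t=0}^{T-1}Y_t\Big)^2\bigg].
\]
At most $\ell+h$ of the products differ from $Z_tZ_{t+h}$, each by at most $5(Z^*)^2$. By (\ref{lin}) and (\ref{edge}),
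\begin{equation}\label{cT}
\max_{N\le T<N_{k+1}}\big|c_T(u)-\ell^{-1-\alpha}E[Z_0Z_h]\big|\quad\text{is negligible.}
\end{equation}

For large $T$ and $|\omega|\le\pi$, the function $\sqrt{B_T}\,k_T(\omega)$ lies between the indicators of $\{|\omega|\le\sqrt{B_T}/2-B_T\}$ and $\{|\omega|\le\sqrt{B_T}/2+B_T\}$. Also, $\ell^{-2}|d_\ell(x/\ell)|^2\to\sinc^2(x/2)$ uniformly on $[-1,1]$. Hence
\begin{equation}\label{dom}
\ell^{-\alpha}\widehat f_{n,j}=\int_{[-1,1]}\frac{\ell^{-1}k_T(x/\ell)}{\ell^{-2}|d_\ell(x/\ell)|^2}\,\mu_T(dx)\le C\,c_T(0).
\end{equation}
Taking $\alpha=L_\alpha$ and $u=0$ in (\ref{cT}), and using (\ref{second}), we get $V_T=\mathcal O(\ell^{L_\alpha})$ a.s.

\emph{Step 4: the limit.} Take $\alpha=\alpha(n)$, and let $\mu(dx)=M_n(0)\sinc^2(x/2)|x|^{-\alpha}dx$. By dominated convergence, with majorant $C\min(1,x^{-2})|x|^{-\alpha}$,
\[
\frac{E[Z_0Z_h]}{\ell^{1+\alpha}}=\int_{|x|\le\pi\ell}e^{ihx/\ell}\frac{|d_\ell(x/\ell)|^2}{\ell^2}M_n(x/\ell)|x|^{-\alpha}dx\to\widehat\mu(u).
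\]
By (\ref{cT}) and Fubini's theorem, a.s.\ $c_T(u)\to\widehat\mu(u)$ for $u=0$ and for almost every $u>0$. Moreover, $|c_T(u)|\le c_T(0)$.

Let $\varphi$ be an even Schwartz function with compactly supported Fourier transform. By Poisson summation, uniformly for $|x|\le\pi\ell$,
\[
\varphi(x)=\frac1{2\pi\ell}\sum_{t\in\mathbb Z}\widehat\varphi(t/\ell)e^{itx/\ell}+o(1).
\]
Therefore
\[
\int\varphi\,d\mu_T=\frac1\pi\int_0^\infty\widehat\varphi(\lfloor u\ell\rfloor/\ell)\,c_T(u)\,du+o(1)\to\int\varphi\,d\mu .
\]
The masses of the $\mu_T$ are bounded. By uniform approximation, the convergence extends to all even continuous $\varphi$ with compact support. As $\mu$ has no atoms, the bounds on $k_T$ and (\ref{dom}) give
\[
\ell^{-\alpha}\widehat f_{n,j}\to M_n(0)\int_{-1/2}^{1/2}|x|^{-\alpha}dx=\frac{2^\alpha M_n(0)}{1-\alpha}.
\]
This is (i). It implies $\liminf\log V_T/\log\ell\ge\alpha(n)$ for every $n$, which with Step 3 proves (ii). Under $H_0$, $V_T$ is a.s.\ bounded. Under $H_1$, it grows like a positive power of $T$. The last assertion follows. \qed

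\subsection{Proof of Theorem \ref{th2}}\label{C2}

(i) Take $T_0\ge\ell_0$. For active $n$, we have $\ell_n\ge\ell_0$ and $a(n)\ell_n^s\ge y$, where $y$ is the value attached to the pair used. So Lemma \ref{l2} applies. Lemma \ref{l3} also applies, because $m_n=1$ whenever pair I is used.

The series $X_{n,j}$ are jointly Gaussian and uncorrelated, and hence independent. Take the upper sign under $\Theta_0$ and the lower sign under $\Theta_1(a)$. For $0<\lambda\le1/(4p)$, the two lemmas give
\[
E\,e^{\pm\lambda\Lambda_n}\le\exp\big(\Gamma_nm_n\ell_n^{-2s}(-\lambda\eta+\pi^2p\lambda^2)\big).
\]
Choose $\lambda=\min\{1/(4p),\eta/(2\pi^2p)\}$. Since $m_n\ge T/(2\ell_n)$ and $\ell_n\le\ell_n^*\le Ca(n)^{-1/s}$, the right side is at most $\exp(-cT\Gamma_na(n)^{2+1/s})$. By independence and Markov's inequality,
\begin{equation}\label{chern}
P\Big(\pm\sum_{n\le N}\Lambda_n\ge0\Big)\le\exp\Big(-cT\sum_{n\le N,\ n\text{ active}}\Gamma_na(n)^{2+1/s}\Big).
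\end{equation}
If finitely many $n$ are active, this proves (i).

Otherwise, note that each active $n$ contributes at least $c'T^{-2s}$ to the exponent, for some $c'>0$. So $\cI_T^+(a)=\infty$, and the bounds (\ref{chern}) are summable over active $N$. By the Borel--Cantelli lemma, the partial sums a.s.\ have the correct sign for all large $N$. Both error probabilities are then zero.

(ii) Increase $T_0$ so that Lemma \ref{l4} applies. For each $n$, choose an SRD spectrum and a spectrum with memory parameter $\alpha(n)=a(n)$. Use Lemma \ref{l4} if $a(n)T^s<(1-\varepsilon)\tau$, and Lemma \ref{l5} otherwise. Multiply both spectra of the $n$th pair by a common positive constant, so small that (\ref{summ}) holds for both families. This changes neither membership in $\fM$ nor the divergences.

Independent Gaussian coefficient series with these spectra define a law in $\Theta_0$ and a law in $\Theta_1(a)$. The divergence is additive over countable products. A coefficient series of the first kind contributes zero, because its two sample laws coincide. One of the second kind contributes at most $CTa(n)^{2+1/s}$. Summing over $(n,j)$ proves (ii).

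Finally, for any test between $P_0$ and $P_1$, the sum of the two errors is at least $1-\sqrt{\mathrm{KL}/2}$ and at least $\frac12e^{-\mathrm{KL}}$. These are the Pinsker and Bretagnolle--Huber inequalities \cite[Section 2.4]{Tsy}. Together with (i) and (ii), they give (\ref{main}). \qed

\end{document}
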